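\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\title{How Little Does It Take to Recover a Law\\ from Its Fragility Profile?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighting the inputs that share a confidence score changes a classifier's accuracy at that score. The largest gain available within a $\chi^2$ budget, viewed as a function of the budget, is the upward fragility profile. \citet{liang2026} proved that this curve determines the centred law of the correctness propensity, and gave formulas that recover the law from the curve and its slope. We give a simpler proof of the whole theorem under the same hypotheses. Injectivity follows by rearranging one Cauchy--Schwarz inequality. Differentiability and the recovery formulas follow from one squeeze, obtained by mixing the optimal reweighting with a second one whose threshold is the optimal value itself. Uniqueness of the optimal threshold, on which the original proof is built, falls out at the end. The proof uses no duality or envelope theorem, and interior atoms need no separate treatment. It also yields the three regimes of the profile and a H\"older bound for the inverse map.
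\end{abstract}

\section{Introduction}

A confidence score sorts inputs into levels, and two inputs at one level may have different chances of being classified correctly. Moving mass between them changes the accuracy at that level and leaves the distribution of the score alone. \citet{liang2026} measure the worst such change by a \emph{fragility profile}, and their main theorem says that the upward profile determines the centred distribution of those chances. This note asks how short an argument suffices.

Optimal reweightings are indexed by a threshold $\tau$, and the reweighting with threshold $\tau$ spends a budget $\kappa(\tau)$. The original proof inverts $\kappa$. It computes the one-sided derivatives of $\kappa$, finds where they are positive by examining equality in Cauchy--Schwarz at and away from atoms, differentiates the profile through $\kappa^{-1}$, and then rebuilds the law in four steps. A second route is available from the literature on higher-order risk measures \citep{pinelis2014,pichler2024}. It starts from strong duality, and to obtain the derivative it needs an envelope theorem together with uniqueness of the dual minimiser.

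Neither preparation is necessary. Each threshold gives a square-root curve that lies above the profile and touches it. The height of that curve is a truncated second moment, so the profile determines all these moments, and hence the law. For the slope we exhibit a second smooth curve that touches the profile from below at the same point. The profile is then differentiable there, and its value and slope determine the threshold.

\paragraph{Contributions.}
\begin{itemize}\itemsep1pt
\item A self-contained proof of the identifiability theorem of \citet{liang2026}, including differentiability and every recovery formula (Theorem~\ref{thm:ident}), from three short lemmas. The same lemmas give their description of the profile (Theorem~\ref{thm:profile}).
\item As a by-product, a modulus of continuity for the inverse map, which that paper does not provide (Corollary~\ref{cor:stable}).
\end{itemize}

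\section{Setup}\label{sec:setup}

Let $S$ be a classifier's confidence on the input $X$, and let $\eta(X)$ be the conditional probability that its prediction is correct. Fix a level $s$, take all expectations under the law of $X$ given $S=s$, and put $Z=\eta-\E\eta$. Theorems~\ref{thm:profile} and~\ref{thm:ident} use only that
\[
 Z\text{ is bounded},\qquad \E Z=0,\qquad G:=\E Z^2>0 .
\]
Let $z_-<0<z_+$ be the essential infimum and supremum of $Z$, and set
\[
 p_+=\Pr(Z=z_+),\qquad \rho_+=G/z_-^2,\qquad \rho_{\mathrm{sat}}=1/p_+-1\in(0,\infty].
\]

\paragraph{Weights and the profile.}
A \emph{weight} is a function $r\ge0$ of the input with $\E r=1$. Its \emph{cost} is $\E(r-1)^2=\E r^2-1$. Its \emph{value} is $\E[rZ]=\E[r\eta]-\E\eta$, the change in accuracy that it causes. The upward profile, written $\F_s^+$ by \citet{liang2026}, is
\[
 \F(\rho)=\sup\{\E[rZ]:\ r\text{ is a weight of cost at most }\rho\},\qquad \rho\ge0 .
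\]
By definition $\F$ is non-decreasing, $\F(0)=0$ and $\F\le z_+$.

\paragraph{Thresholds.}
Let $M_k(\tau)=\E(Z-\tau)_+^k$ for $k=1,2$. Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
 M_1(\tau)=\int_\tau^\infty\Pr(Z>t)\,dt,\qquad M_2(\tau)=2\int_\tau^\infty M_1(t)\,dt .
\end{equation}
Both functions are continuous, and they are positive exactly when $\tau<z_+$. For such $\tau$ define a weight, its cost and a curve by
\[
 r_\tau=\frac{(Z-\tau)_+}{M_1(\tau)},\qquad
 \kappa(\tau)=\frac{M_2(\tau)}{M_1(\tau)^2}-1,\qquad
 U_\tau(\rho)=\tau+\sqrt{(1+\rho)M_2(\tau)} .
\]
A threshold below the support truncates nothing, so
\begin{equation}\label{eq:low}
 r_\tau=1+Z/|\tau|\quad\text{and}\quad\kappa(\tau)=G/\tau^2\qquad\text{for }\tau\le z_- .
\end{equation}

\section{The fragility profile and its inverse}

The two theorems below are Theorems~1 and~2 of \citet{liang2026}. We have added formula~\eqref{eq:inverse} and the last sentence of part~(c) to the statement of the second.

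\subsection{Thresholds describe the whole curve}

\begin{theorem}[Three regimes]\label{thm:profile}
The profile is non-decreasing and concave. For $0<\rho<\rho_{\mathrm{sat}}$ the equation $\kappa(\tau)=\rho$ has exactly one root $\tau_\rho<z_+$. Moreover:
\begin{enumerate}\itemsep0pt
\item[(i)] if $0\le\rho\le\rho_+$, the weight $1+\sqrt{\rho/G}\,Z$ is optimal and $\F(\rho)=\sqrt{\rho G}$;
\item[(ii)] if $\rho_+<\rho<\rho_{\mathrm{sat}}$, the weight $r_{\tau_\rho}$ is optimal and $\F(\rho)=\tau_\rho+M_2(\tau_\rho)/M_1(\tau_\rho)$;
\item[(iii)] if $\rho\ge\rho_{\mathrm{sat}}$, then $\F(\rho)=z_+$.
\end{enumerate}
Applied to $-Z$, these statements describe the downward profile. Proof in Appendix~\ref{app:profile}.
\end{theorem}

\subsection{One maximisation inverts it}

\begin{theorem}[Identifiability]\label{thm:ident}
Suppose that $Z$ is bounded and centred, with positive variance.
\begin{enumerate}\itemsep0pt
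\item[(a)] The profile determines the law of $Z$. For every real $\tau$,
\begin{equation}\label{eq:inverse}
 \sqrt{M_2(\tau)}=\max_{\rho\ge0}\frac{(\F(\rho)-\tau)_+}{\sqrt{1+\rho}} ;
\end{equation}
furthermore $M_1=-M_2'/2$, and $M_1$ has right derivative $-\Pr(Z>\tau)$ at $\tau$.
\item[(b)] At every $\rho\in(0,\rho_{\mathrm{sat}})$ the profile is differentiable, and
\begin{equation}\label{eq:recovery}
 \F'(\rho)=\tfrac12M_1(\tau_\rho),\qquad \tau_\rho=\F(\rho)-2(1+\rho)\F'(\rho).
\end{equation}
\item[(c)] We have $z_+=\lim_{\rho\to\infty}\F(\rho)$ and $\rho_{\mathrm{sat}}=\inf\{\rho:\F(\rho)=z_+\}$, with $\inf\emptyset=\infty$, so the profile gives $p_+=1/(1+\rho_{\mathrm{sat}})$. At every $\tau$ not of the form $\tau_\rho$, $M_1(\tau)=p_+(z_+-\tau)_+$.
\end{enumerate}
Proof in Appendix~\ref{app:ident}.
\end{theorem}

Formula~\eqref{eq:inverse} restates the fact that $U_\tau$ lies above $\F$ and touches it. It does not matter whether different thresholds touch at different budgets, which is why injectivity needs no analysis of $\kappa$.

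For part~(b), let $v=\F(\rho)$ and use $v$ itself as a second threshold. The weight $r_v$ lives on $\{Z>v\}$, so its value exceeds $v$. It must therefore cost more than $\rho$, which shows that a root $\tau$ of $\kappa(\tau)=\rho$ exists. It is also dominated by a multiple of $r_\tau$, so one can move from $r_\tau$ both towards $r_v$ and away from it without losing non-negativity. The costs and values along this line form the lower curve of the squeeze. Table~\ref{tab:routes} sets the argument beside the earlier ones.

\begin{table}[t]
\caption{What each proof of Theorem~\ref{thm:ident} uses. The dual route is described in Section~\ref{sec:related}.}
\label{tab:routes}
\vspace{3pt}\centering\small
\begin{tabular}{p{0.15\textwidth}p{0.28\textwidth}p{0.25\textwidth}p{0.19\textwidth}}
\toprule
step & \citet{liang2026} & dual route & this note\\
\midrule
optimal value & Cauchy--Schwarz & strong duality & Cauchy--Schwarz\\[3pt]
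injectivity & both rows below, then a four-step reconstruction & duality and a subgradient & rearrangement\\[3pt]
uniqueness of $\tau_\rho$ & sign of one-sided derivatives of $\kappa$, with equality cases & the same, or strict convexity & read off from the derivative\\[3pt]
derivative & uniqueness, then a one-sided chain rule & uniqueness, then Danskin's theorem & one squeeze\\
\bottomrule
\end{tabular}
\end{table}

Since~\eqref{eq:inverse} does not differentiate the profile, it also controls errors. Write $W_1$ for the Wasserstein distance of order one.

\begin{corollary}[Stability]\label{cor:stable}
Let $Z$ and $\tilde Z$ be as in Theorem~\ref{thm:ident}, with values in $[-1,1]$ and profiles $\F$ and $\tilde\F$. If $|\F(\rho)-\tilde\F(\rho)|\le\delta\sqrt{1+\rho}$ for all $\rho\ge0$, then $W_1(Z,\tilde Z)\le6\,\delta^{1/3}$. Proof in Appendix~\ref{app:stable}.
\end{corollary}

\section{Related work}\label{sec:related}

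\paragraph{Fragility and robust expectations.}
The setting and both theorems are due to \citet{liang2026}. Our Lemma~\ref{lem:contact} is their verification bound, with the same proof, recorded at every budget instead of only at $\kappa(\tau)$. Its inequality is the easy half of the duality $\F(\rho)=\inf_\tau\{\tau+\sqrt{(1+\rho)M_2(\tau)}\}$ \citep[Lemma~1]{duchi2021}, whose right side is a risk measure of \citet{krokhmal2007}. \citet{debock2026} gives closed forms on finite spaces.

\paragraph{Higher-order risk measures.}
The closest earlier argument is that of \citet[Proposition~2.5 and Theorem~4.3]{pichler2024}. He shows that ordering these risk measures at all levels is equivalent to ordering the norms of $(Z-\tau)_+$ at all thresholds. Used in both directions, this already implies injectivity. Formula~\eqref{eq:inverse} is an explicit form of his contact argument, in which the weight $r_\tau$ replaces strong duality and the choice of a subgradient. Its first-order analogue is the conjugacy between integrated distribution and quantile functions \citep{ogryczak2002}. Pichler's Theorem~4.8 states the second identity in~\eqref{eq:recovery} in other coordinates, and derives it by differentiating the minimiser. \citet{liang2026} point out that Danskin's theorem gives the derivative once the minimiser is known to be unique. Together these arguments make up the dual route of Table~\ref{tab:routes}. \citet{pinelis2014} describes the minimisers in detail, and Proposition~2.1 of his preprint contains the dual form of Lemma~\ref{lem:sat}.

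\paragraph{Differentiating by a squeeze.}
Trapping a value function between differentiable functions is a familiar device in economics \citep{benveniste1979,clausen2016}. What we add is the choice of the lower function. The single weight $r_{\F(\rho)}$ gives existence of the threshold, differentiability and uniqueness, in that order. We know of no earlier use of it for this purpose.

\section{Limitations and conclusion}

All statements concern population profiles at one confidence level. Corollary~\ref{cor:stable} needs control of the error at every budget, so it does not by itself justify inverting a profile estimated on a few radii. We make no claim that its exponent or constant is best possible. The estimation results and experiments of \citet{liang2026} are outside our scope.

The identifiability theorem rests on two contacts. A curve that touches the profile from above gives the law, and a curve that touches it from below at the same point gives the slope.

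\subsection*{Reproducibility statement}
No data or computation is used. The appendices prove every result from Section~\ref{sec:setup} and textbook facts, and invoke no result of the cited papers.

\subsection*{AI use statement}
The proofs and the text were produced by an AI language model. They have not been checked with a proof assistant.

\appendix

\section{Proof of the three regimes (Theorem~\ref{thm:profile})}\label{app:profile}

\subsection{Touching the profile from above and from below}

\begin{lemma}[Contact]\label{lem:contact}
Let $\tau<z_+$. Then $\F\le U_\tau$ on $[0,\infty)$, and
\[
 \F(\kappa(\tau))=U_\tau(\kappa(\tau))=\E[r_\tau Z]=\tau+M_2(\tau)/M_1(\tau)>\tau .
\]
\end{lemma}
\begin{proof}
For a weight $r$ of cost at most $\rho$, Cauchy--Schwarz gives
\[
 \E[rZ]-\tau=\E[r(Z-\tau)]\le\E[r(Z-\tau)_+]\le\sqrt{(1+\rho)M_2(\tau)} .
\]
When $r=r_\tau$ and $\rho=\kappa(\tau)$, every term equals $M_2(\tau)/M_1(\tau)$.
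\end{proof}

\begin{lemma}[Saturation]\label{lem:sat}
$\F(\rho)\to z_+$ as $\rho\to\infty$, and $\F(\rho)=z_+$ if and only if $\rho\ge\rho_{\mathrm{sat}}$.
\end{lemma}
\begin{proof}
The limit holds because $\F$ is non-decreasing and $\tau<\F(\kappa(\tau))\le z_+$ for all $\tau<z_+$. If $\rho\ge\rho_{\mathrm{sat}}$, then $p_+>0$, and the weight $\mathbf 1\{Z=z_+\}/p_+$ has cost $\rho_{\mathrm{sat}}$ and value $z_+$. Conversely, if $\F(\rho)=z_+$, Lemma~\ref{lem:contact} gives, for $\tau<z_+$,
\[
 (z_+-\tau)^2\le(1+\rho)M_2(\tau)\le(1+\rho)(z_+-\tau)^2\Pr(Z>\tau).
\]
Cancel $(z_+-\tau)^2$ and let $\tau\uparrow z_+$ to obtain $(1+\rho)p_+\ge1$.
\end{proof}

\begin{lemma}[Squeeze]\label{lem:squeeze}
Let $0<\rho<\rho_{\mathrm{sat}}$. Then $\kappa(\tau)=\rho$ has exactly one root $\tau_\rho<z_+$, the profile is differentiable at $\rho$, and \eqref{eq:recovery} holds.
\end{lemma}
\begin{proof}
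Put $v=\F(\rho)$. By Lemma~\ref{lem:sat}, $v<z_+$, so $r_v$ is defined. By Lemma~\ref{lem:contact} its value is $v+d$ for some $d>0$.

\emph{Existence.} Since the value of $r_v$ exceeds $\F(\rho)$, its cost $\kappa(v)$ exceeds $\rho$. The function $\kappa$ is continuous and tends to $0$ at $-\infty$ by~\eqref{eq:low}, so it takes the value $\rho$.

\emph{Derivative.} Let $\tau$ be any root. By Lemma~\ref{lem:contact}, $r_\tau$ has value $v=U_\tau(\rho)>\tau$. Hence $0\le r_v\le Cr_\tau$ with $C=M_1(\tau)/M_1(v)$, and $(1-\varepsilon)r_\tau+\varepsilon r_v$ is a weight for all $\varepsilon\in[-1/C,1]$. Its value is $v+\varepsilon d$, and its cost is a polynomial $q(\varepsilon)$ with $q(0)=\rho$. Thus
\[
 v+\varepsilon d\;\le\;\F(q(\varepsilon))\;\le\;U_\tau(q(\varepsilon)),
\]
with equality at $\varepsilon=0$. The outer functions are smooth and touch at this interior point, so their derivatives agree: $d=U_\tau'(\rho)\,q'(0)$. As $d>0$, this forces $q'(0)\ne0$, and $q$ has a smooth local inverse with $q^{-1}(\rho)=0$. For $x$ near $\rho$ we therefore have
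\[
 v+d\,q^{-1}(x)\;\le\;\F(x)\;\le\;U_\tau(x).
\]
At $x=\rho$ both bounds have value $v$ and slope $U_\tau'(\rho)$. So $\F'(\rho)$ exists, and
\[
 \F'(\rho)=U_\tau'(\rho)=\tfrac12\sqrt{M_2(\tau)/(1+\rho)}=\tfrac12M_1(\tau).
\]

\emph{Uniqueness.} By the definition of $U_\tau$,
\[
 \tau=U_\tau(\rho)-2(1+\rho)U_\tau'(\rho)=\F(\rho)-2(1+\rho)\F'(\rho),
\]
and the right side does not depend on the root chosen.
\end{proof}

\subsection{Reading off the regimes}

Lemma~\ref{lem:squeeze} supplies $\tau_\rho$, and Lemma~\ref{lem:contact} at $\tau_\rho$ gives~(ii). Lemma~\ref{lem:sat} gives~(iii). Statement~(i) is trivial at $\rho=0$. For $0<\rho\le\rho_+$, take $\tau=-\sqrt{G/\rho}\le z_-$. By~\eqref{eq:low}, $\kappa(\tau)=\rho$ and $r_\tau=1+\sqrt{\rho/G}\,Z$. This weight has value $\sqrt{\rho G}$ and is optimal by Lemma~\ref{lem:contact}.

For concavity, take optimal weights at budgets $\rho_0$ and $\rho_1$, and mix them in proportions $1-\lambda$ and $\lambda$. Cost is convex and value is linear, so the mixture costs at most $(1-\lambda)\rho_0+\lambda\rho_1$ and has value $(1-\lambda)\F(\rho_0)+\lambda\F(\rho_1)$. \qed

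\section{Proof of identifiability (Theorem~\ref{thm:ident})}\label{app:ident}

\emph{(a)} For $\tau<z_+$, Lemma~\ref{lem:contact} says that $(\F(\rho)-\tau)/\sqrt{1+\rho}\le\sqrt{M_2(\tau)}$ for all $\rho$, with equality at $\rho=\kappa(\tau)$. This is~\eqref{eq:inverse}. For $\tau\ge z_+$ both sides of~\eqref{eq:inverse} vanish. The two derivatives follow from~\eqref{eq:tonelli}, since $M_1$ is continuous and $t\mapsto\Pr(Z>t)$ is right-continuous. Thus $\F$ determines $M_2$, then $M_1$, then the law of $Z$.

\emph{(b)} This is Lemma~\ref{lem:squeeze}.

\emph{(c)} The first sentence is Lemma~\ref{lem:sat}. The second is clear for $\tau\ge z_+$. If $\tau<z_+$, then $\kappa(\tau)>0$, because $r_\tau=1$ would make $Z$ constant. If in addition $\tau$ is not of the form $\tau_\rho$, then $\kappa(\tau)\ge\rho_{\mathrm{sat}}$, and Lemmas~\ref{lem:contact} and~\ref{lem:sat} give $\E[r_\tau(z_+-Z)]=0$. Hence $Z=z_+$ almost surely on $\{Z>\tau\}$, and $M_1(\tau)=p_+(z_+-\tau)$. \qed

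\section{Proof of stability (Corollary~\ref{cor:stable})}\label{app:stable}

The case $\delta=0$ is Theorem~\ref{thm:ident}(a), so let $\delta>0$. By~\eqref{eq:inverse}, $|M_2^{1/2}-\tilde M_2^{1/2}|\le\delta$ everywhere. For $\tau\ge-1$ we have $M_2(\tau)\le M_2(-1)=1+G\le2$, and likewise for $\tilde M_2$, so $|M_2-\tilde M_2|\le2\sqrt2\,\delta\le3\delta$ there. For $\tau\le-1$ the difference is the constant $G-\tilde G$, so the bound holds on all of $\mathbb R$.

Let $T$ be independent of $Z$ and $\tilde Z$, with density $(1-|t|)_+$, so that $\E|T|=1/3$. For $0<h\le1$, conditioning on $Z$ gives
\[
 \Pr(Z+hT>t)=\frac{M_2(t-h)-2M_2(t)+M_2(t+h)}{2h^2}.
\]
The survival functions of $Z+hT$ and $\tilde Z+hT$ therefore differ by at most $6\delta/h^2$, and they agree outside $[-2,2]$. On the line, $W_1$ is the $L^1$ distance between survival functions. Since $W_1(Z,Z+hT)\le h/3$, and likewise for $\tilde Z$, the triangle inequality gives
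\[
 W_1(Z,\tilde Z)\le\frac{2h}{3}+\frac{24\,\delta}{h^2}.
\]
If $\delta\le1/27$, take $h=3\delta^{1/3}$, which makes the right side $\tfrac{14}{3}\delta^{1/3}$. Otherwise $W_1(Z,\tilde Z)\le2<6\,\delta^{1/3}$. \qed

\end{document}
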